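# Sharp lower bounds on the m-dependent approximation of causal linear processes, with an application to Wasserstein bounds for empirical autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anastasiou and Kley bound the Wasserstein distance of an empirical autocovariance to its Gaussian limit in terms of a freely chosen $m$-dependent approximation. We determine how much the best choice can gain for univariate causal linear processes with summable coefficients. For non-Gaussian innovations with three moments, no $m$-dependent sequence beats the truncated moving average in $L^2$ by more than a constant factor. For invertible filters the asymptotic gain is at most $\sqrt2$, and it equals $\sqrt2$ exactly for Gaussian innovations. For such filters we also characterise the innovations that allow no gain. Under eight moments and geometric or polynomial decay, we deduce the exact order of the fully optimised Wasserstein bound whenever it tends to zero. Examples show that the lower bound can fail for non-invertible Gaussian processes and for non-causal non-Gaussian ones.

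## 1 Introduction

Many limit theorems for time series are proved by replacing the data with an $m$-dependent sequence. Anastasiou and Kley (2023) use this device to bound the Wasserstein distance between an empirical autocovariance and its normal limit. Their approximating sequence need not be stationary, linear, or a function of the original innovations. After their Assumption 2.2 they observe that one may take the infimum of the error over all such sequences. They do not evaluate it, and their worked example uses truncation. We determine what the infimum gains

1. in the approximation error, and
2. in the Wasserstein bound.

We consider the causal linear process
$$X(t)=\sum_{j\ge0}a_j\varepsilon(t-j),\qquad t\in\mathbb Z, \tag{1.1}$$
with i.i.d. innovations of mean zero and variance one. Its autocovariance function is $\gamma$, and $\varepsilon$ denotes a generic innovation. The *truncation* $\sum_{j\le m}a_j\varepsilon(t-j)$ has $L^2$ error
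$$\tau_m:=\Big(\sum_{j>m}a_j^2\Big)^{1/2}.$$
A sequence $Y$ is $m$-dependent if $\{Y(s):s\le t\}$ and $\{Y(s):s>t+m\}$ are independent for every $t$. The smallest possible errors are
$$\delta_{m,n}:=\inf_Y\max_{1\le t\le n}\|X(t)-Y(t)\|_2,\qquad \delta_m:=\inf_Y\sup_{t\in\mathbb Z}\|X(t)-Y(t)\|_2 . \tag{1.2}$$
The infima run over all $m$-dependent sequences, indexed by $\{1,\dots,n\}$ and $\mathbb Z$ respectively, on any extension of the probability space. Clearly $\delta_{m,n}\le\delta_m\le\tau_m$.

We now discuss related work. Wu (2005), Aue et al. (2009) and Hörmann and Kokoszka (2010) work with a given representation by innovations, which yields upper bounds on (1.2). Datta Gupta et al. (2011) study the convergence of finite-order linear approximations. The closest lower bound that we know is due to Gray et al. (1975): the mean square distance between stationary processes is at least the $L^2$ distance between the square roots of their spectral densities, and Gaussian processes attain it. That bound sees only covariances, and it vanishes in the example of Section 3.2. It is also known that a non-Gaussian linear process determines the phase of its filter (Lii and Rosenblatt, 1982; Cheng, 1992). Those results compare linear processes with one another, whereas the competitors in (1.2) are arbitrary. For the Wasserstein distance itself, the rate $n^{-1/2}$ is known under several weak dependence conditions; see Dedecker and Rio (2008) and Jirak (2016, 2026).

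Our results add to this work in three ways. First, the lower bound for non-Gaussian processes needs neither invertibility nor regular decay of the coefficients. Second, for invertible filters we find the extreme limiting values of $\delta_m/\tau_m$ and all innovation laws that attain them. Third, we show that no choice of approximation removes the logarithm from the bound of Anastasiou and Kley in their own example.

Section 2 states the main results and Section 3 gives examples. Section 4 proves the results on $\delta_m$ for (1.1), and Section 5 is a short discussion. The remaining proofs are in Appendices A and B.

## 2 Main results

### 2.1 The lower bound for the general case

**Assumption 2.1.** In (1.1), $a_0\ne0$, $\sum_j|a_j|<\infty$, and infinitely many $a_j$ are non-zero.

We call the filter *invertible* if $a(z):=\sum_ja_jz^j$ has no zero in $|z|\le1$.

**Theorem 2.2.** *Grant Assumption 2.1. Suppose that the filter is invertible, or that $\varepsilon$ is non-Gaussian with $\mathbb E|\varepsilon|^3<\infty$. Then there are $c>0$ and $n_0$, depending only on the filter and the law of $\varepsilon$, such that*
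$$\delta_{m,n}\ge c\,\tau_m\qquad\text{whenever } n\ge n_0\text{ and }\tau_{\lfloor n/2\rfloor}\le\tau_m/2 .$$
*In particular, $c\,\tau_m\le\delta_m\le\tau_m$ for every $m\ge0$.*

If $\mathbb E|\varepsilon|^q<\infty$ for some $q\ge2$, the $L^q$ error of truncation is $O(\tau_m)$ by the Marcinkiewicz–Zygmund inequality. Under the conditions of the theorem, truncation then has the optimal order in $L^q$ as well.

### 2.2 The sharp constants for the invertible case

Let $p$ be the density of the absolutely continuous part of the law of $\varepsilon$. With $1/0=\infty$, consider the condition

**(H)** $\displaystyle\int_I\frac{dx}{p(x)}<\infty$ for some non-empty open interval $I$.

It holds for normal and Student innovations and fails for all discrete ones. Local integrability of $1/p$ is familiar from Hamza's closability criterion for Dirichlet forms; see Fukushima et al. (2011), Section 3.1.

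**Theorem 2.3.** *Grant Assumption 2.1 and let the filter be invertible. As $m\to\infty$, the following hold.*

*(i) If $\varepsilon$ is Gaussian, then $\delta_m/\tau_m\to1/\sqrt2$. Otherwise $\liminf\delta_m/\tau_m>1/\sqrt2$.*

*(ii) If (H) fails, then $\delta_m/\tau_m\to1$. Otherwise $\limsup\delta_m/\tau_m<1$.*

The theorem follows from two explicit estimates, for which we need some notation. A filter is an element of $\ell^1(\mathbb Z)$. We write $*$ for convolution, $|\cdot|_1$ and $|\cdot|_2$ for the sequence norms, and set $a_j=0$ for $j<0$. Let $r_j:=a_j1\{j>m\}$, so that $|r|_2=\tau_m$. In the invertible case, let $b$ be the coefficient sequence of $1/a(z)$, which is summable by Wiener's lemma. The numbers
$$\kappa_m:=\frac{|b|_2^2\,|a*r|_2^2}{\tau_m^2},\qquad \kappa_m':=\frac{|a|_2^2\,|b*r|_2^2}{\tau_m^2}$$
are both at most $|a|_1^2|b|_1^2$.

**Proposition 2.4.** *Grant the conditions of Theorem 2.3.*

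*(i) Let $\varphi\in C^2(\mathbb R)$ have bounded first and second derivatives and $\operatorname{var}\varphi(\varepsilon)>0$. Then*
$$\frac{\delta_m^2}{\tau_m^2}\ge\frac{(\mathbb E[\varepsilon\varphi(\varepsilon)])^2}{\operatorname{var}\varphi(\varepsilon)+(\mathbb E\varphi'(\varepsilon))^2+\kappa_m\operatorname{var}\varphi'(\varepsilon)}-o(1). \tag{2.1}$$

*(ii) Suppose that $\varepsilon$ has the law of $g(N,\omega)$, where $N$ is standard normal and independent of $\omega$. Suppose that $g(\cdot,\omega)$ is locally absolutely continuous, and that $g':=\partial_Ng(N,\omega)$ is square integrable with mean $\mu\neq0$. Then*
$$\frac{\delta_m^2}{\tau_m^2}\le1-\frac{\mu^4}{2(\mu^2+\kappa_m'\operatorname{var}g')}+o(1). \tag{2.2}$$

The sequence that achieves (2.2) has the same law as the truncation. The gain comes entirely from coupling it differently with $X$.

### 2.3 The order of the optimised Wasserstein bound

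Fix a lag $k\ge0$ and let $Z(t):=X(t+k)X(t)-\gamma(k)$. By Bartlett's formula, the empirical autocovariance has asymptotic variance
$$\Sigma=(\mathbb E\varepsilon^4-1)\gamma(k)^2+\sum_{u\ge1}\big(\gamma(u+k)+\gamma(u-k)\big)^2. \tag{2.3}$$
For an $m$-dependent sequence $Y$ with finite sixth moments, put
$$D:=\max_{1\le t\le n}\|X(t)-Y(t)\|_2,\qquad \tilde Z(t):=Y(t+k)Y(t)-\mathbb E[Y(t+k)Y(t)].$$
Write $Z(A)$ and $\tilde Z(A)$ for sums over a set $A$, and let $\tilde\Sigma:=n^{-1}\operatorname{var}\tilde Z(\{1,\dots,n-k\})$. Let $A_t$ and $B_t$ consist of the indices in $\{1,\dots,n-k\}$ within distance $m+k$ and $2(m+k)$ of $t$, respectively. Put
$$\tilde Q_t:=\mathbb E\big|\big(\tilde Z(t)\tilde Z(A_t)-\mathbb E[\tilde Z(t)\tilde Z(A_t)]\big)\tilde Z(B_t)\big|+\tfrac12\mathbb E\big|\tilde Z(t)\tilde Z(A_t)^2\big| .$$
The bound in Theorem 2.3 of Anastasiou and Kley (2023) is
$$\mathcal B_n(m,Y):=\frac{k|\gamma(k)|}{\sqrt n}+\sqrt{\frac{2}{\pi\Sigma}}\,|\Sigma-\tilde\Sigma|+\frac{2(n-k)}{\sqrt n}\big(2\|X(0)\|_2D+D^2\big)+\frac{2}{(n\tilde\Sigma)^{3/2}}\sum_{t=1}^{n-k}\tilde Q_t . \tag{2.4}$$
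Let $\mathcal B_n^*$ be its infimum over all $m$ and all such $Y$ with $\tilde\Sigma>0$.

**Theorem 2.5.** *Grant the conditions of Theorem 2.2, and let $\mathbb E\varepsilon^8<\infty$ and $\Sigma>0$.*

*(i) If $\tau_m^{1/m}\to\rho\in(0,1)$, then*
$$\mathcal B_n^*\sim\frac{K_0}{\log(1/\rho)}\,\frac{\log n}{\sqrt n},\qquad K_0:=\Big(4+\frac8\pi\Big)\frac{\mathbb E|Z(0)|}{\sqrt\Sigma}.$$

*(ii) If $\tau_m\asymp m^{-\beta}$ with $\beta>1$, then $\mathcal B_n^*\asymp n^{-1/2+1/(\beta+1)}$. If instead $0<\beta\le1$, then $\liminf\mathcal B_n^*>0$.*

**Remark 2.6.** (i) The theorem concerns the bound (2.4). The true distance is $O(n^{-1/2})$ when $\sum_l\sqrt l\,\sup_{j\ge l}|a_j|<\infty$, by Theorem B of Jirak (2026) applied to $Z$. No choice of $Y$ closes this gap.

(ii) We use (2.4) as printed. Its last term is unchanged when the data are rescaled, because it uses the Stein constant $2/\sigma^3$ for $\mathcal N(0,\sigma^2)$ where scaling gives $2/\sigma^2$. Replacing $\tilde\Sigma^{3/2}$ by $\tilde\Sigma$ multiplies $K_0$ by $\sqrt\Sigma$ and changes nothing else in the theorem or its proof.

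## 3 Examples

### 3.1 Causal autoregression of order one

Let $a_j=\alpha^j$ with $0<|\alpha|<1$. Then $\tau_m^2=\alpha^{2m+2}/(1-\alpha^2)$. The filter $b*r$ has the single non-zero entry $\alpha^{m+1}$, so $\kappa_m'=1$.

Anastasiou and Kley use normal and standardised $t_\nu$ innovations with $\nu\in\{9,14\}$. The latter have the form $\omega N$, where
$$\mathbb E\omega^2=1,\qquad \mu=\mathbb E\omega=\sqrt{\frac{\nu-2}{2}}\;\frac{\Gamma((\nu-1)/2)}{\Gamma(\nu/2)} .$$
Hence (2.2) gives $\limsup\delta_m^2/\tau_m^2\le1-\mu^4/2$. For every $\alpha$ we obtain the following table.

| Innovations | Limit points of $\delta_m/\tau_m$ |
|---|---|
| normal | $1/\sqrt2=0.707\ldots$ |
| standardised $t_{14}$ | in $(1/\sqrt2,\ 0.735]$ |
| standardised $t_9$ | in $(1/\sqrt2,\ 0.753]$ |
| any discrete law | $1$ |

Theorem 2.5(i) applies with $\rho=|\alpha|$ whenever $\mathbb E\varepsilon^8<\infty$.

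### 3.2 A process with the covariances of a moving average of order two

Let $a(z)=(1-z)^2\exp(-z/(1-z))$. Its coefficients are the Laguerre polynomial values $L_j^{(-3)}(1)$. Fejér's formula (Szegő, 1975, Theorem 8.22.1) gives
$$a_j=\sqrt{e/\pi}\;j^{-7/4}\cos\big(2\sqrt j+5\pi/4\big)+O(j^{-9/4}).$$
So Assumption 2.1 holds and $\tau_m\asymp m^{-5/4}$. On the unit circle, $|a(z)|^2=e|1-z|^4$. Thus $\gamma$ vanishes beyond lag two, and the term $u=k+2$ in (2.3) shows that $\Sigma>0$.

For Gaussian innovations $X$ is itself 2-dependent. Then $\delta_2=0$, and the choice $Y=X$ gives $\mathcal B_n^*=O(n^{-1/2})$. For every non-Gaussian law with eight moments, Theorems 2.2 and 2.5 give
$$\delta_m\asymp m^{-5/4},\qquad \mathcal B_n^*\asymp n^{-1/18}.$$
The Gaussian exception in Theorem 2.2 is therefore necessary, and the theorem cannot be proved from covariances alone.

### 3.3 A non-causal autoregression

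Without causality, the best approximation can have a better exponential rate than truncation, even for non-Gaussian innovations. Let
$$X(t)=\sum_{j\in\mathbb Z}\alpha^{|j|}\varepsilon(t-j),\qquad0<\alpha<1/2. \tag{3.1}$$
Keeping the best $m+1$ consecutive terms gives an error of order $\alpha^{m/2}$.

**Theorem 3.1.** *Define $\delta_m$ by (1.2) for the process (3.1).*

*(i) If $\varepsilon$ is uniform on $\{-1,1\}$, then $\delta_m\asymp\alpha^{m/2}$.*

*(ii) If $\varepsilon$ has density $e^{-V}$, where $V\in C^2(\mathbb R)$ and $1/L\le V''\le L$ for some $L$, then $\delta_m^{1/m}\to\alpha$.*

## 4 Proofs of Theorems 2.2 and 2.3

We write $\tau=\tau_m$, $c_j^\vee:=c_{-j}$ and $x\cdot y:=\sum_jx_jy_j$, and let $\iota$ be the unit for convolution. Constants $C$ do not depend on $m$, $n$ or $Y$. Centring $Y$ preserves $m$-dependence and does not increase the error, so we take $\mathbb EY(t)=0$.

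### 4.1 The general lower bound

Let $\mathcal G$ be the space of complex Lipschitz functions of finitely many of $X(0),X(-1),\dots$. For $G\in\mathcal G$, let $G(t)$ be its shift to time $t$, and put $b_j^G:=\mathbb E[G\,\varepsilon(-j)]$. This vanishes for $j<0$.

Suppose that $G$ uses $X(0),\dots,X(-L)$. Resampling $\varepsilon(-j)$ changes $G$ in $L^2$ by at most $\vartheta_j:=C\sum_{l=0}^L|a_{j-l}|$. These numbers are summable, so $b^G\in\ell^1(\mathbb N_0)$. If $G$ is centred, then for every filter $w$,
$$\|(w*G)(t)\|_2\le|w|_2\sum_j\vartheta_j . \tag{4.1}$$
To see this, follow Wu (2005) and decompose $G(s)$ into its martingale increments at the times $s-j$, $j\ge0$. For fixed $j$, these increments are orthogonal in $s$ and have norm at most $\vartheta_j$.

The next lemma is the main step. It gives a function of the observed past that correlates with the innovations almost as $\varepsilon(0)$ does, even if $\varepsilon(0)$ cannot be recovered from that past. Its use of characteristic functions is in the tradition of Kagan et al. (1973).

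**Lemma 4.1.** *Under the conditions of Theorem 2.2, there is a real centred $G\in\mathcal G$ with $|b^G-\iota|_1\le1/4$.*

**Proof.** The set $\{b^G:G\in\mathcal G\}$ is a linear space that is invariant under the right shift. Its closure is therefore an ideal of the convolution algebra $\ell^1(\mathbb N_0)$. If this ideal contains $\iota$, we finish by taking a real part and centring.

Otherwise it lies in a maximal ideal. The maximal ideals of this algebra are the kernels of the evaluations at points of the closed unit disc. Hence there is $z$ with $|z|\le1$ and
$$\sum_{j\ge0}b_j^Gz^j=0\qquad\text{for all }G\in\mathcal G. \tag{4.2}$$
Taking $G=X(0)$ gives $a(z)=0$. This settles the invertible case, and in the other case it shows that $z\ne0$.

Let $\psi$ be the logarithm of the characteristic function of $\varepsilon$ near zero. It is $C^3$, with $\psi'(0)=0$ and $\psi''(0)=-1$. For $l,s\ge0$ and small real $u,v$, take $G=\exp(iuX(-l)+ivX(-s))$. By independence, $\mathbb EG\ne0$ and
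$$b_j^G=-i\,(\mathbb EG)\,\psi'(ua_{j-l}+va_{j-s}).$$
Insert this in (4.2) and divide by $-i\,\mathbb EG$. Differentiate at $v=0$, which can be done termwise because $a\in\ell^1$. Subtract the same identity with $u=0$ and divide by $z^l$. The result is
$$\sum_{j\ge0}c_j\,a_{j+l-s}=0,\qquad c_j:=z^j\big(\psi''(ua_j)+1\big).$$
Here $|c_j|\le C|a_j|$, so $c\in\ell^1(\mathbb N_0)$. Since $l-s$ is an arbitrary integer, $c(e^{-i\lambda})a(e^{i\lambda})=0$ for all $\lambda$.

The continuous function $a(e^{i\lambda})$ is non-zero on some arc. The power series of $c$, which is continuous on the closed disc, thus vanishes on an arc and hence identically. In particular $c_0=0$, that is, $\psi''(ua_0)=-1$ for all small $u$. The characteristic function of $\varepsilon$ therefore equals $e^{-u^2/2}$ near zero. Then $\varepsilon$ has the Gaussian moments and is Gaussian, a contradiction. ∎

**Proof of Theorem 2.2.** Take $G$ from Lemma 4.1, using $X(0),\dots,X(-L)$ with $L\ge1$, and let $n\ge4L$. Put $M:=\lfloor n/2\rfloor$ and $w_j:=a_j1\{m<j\le M\}$. By assumption $3\tau^2/4\le|w|_2^2\le\tau^2$. Since $w*b^G$ is supported on $j>m$,
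$$\mathbb E[X(t)(w*G)(t)]=r\cdot(w*b^G)\ge|w|_2^2-\tfrac14\tau|w|_2\ge\tfrac12\tau^2. \tag{4.3}$$

Let $Y(1),\dots,Y(n)$ be $m$-dependent with error $D$, and put $V:=Y-X$. For $L<s\le n$, let $G^Y(s)$ be $G(s)$ evaluated at $Y$, and put $\Delta:=G^Y-G$. Then $\|\Delta(s)\|_2\le CD$.

Let $I:=\{M+L+1,\dots,n\}$. For $t\in I$, the centred variable $Y(t)$ is independent of $(w*G^Y)(t)$. Therefore
$$0=\sum_{t\in I}\mathbb E\big[(X+V)(t)\,\big(w*(G+\Delta)\big)(t)\big].$$
We expand the product and estimate the four parts.

- The part with $X$ and $G$ is at least $|I|\tau^2/2$, by (4.3).
- The part with $V$ and $G$ has modulus at most $Cn\tau D$, by (4.1).
- The part with $V$ and $\Delta$ has modulus at most $CnD^2$.
- The part with $X$ and $\Delta$ equals $\sum_s\mathbb E\big[\Delta(s)\sum_{t\in I}w_{t-s}X(t)\big]$. Each inner sum has norm at most $|a|_1\tau$, so this part has modulus at most $Cn\tau D$.

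As $|I|\ge n/4$, we obtain $\tau^2\le C(\tau D+D^2)$, and hence $D\ge c\tau$. The statement on $\delta_m$ follows by taking $n$ large. ∎

### 4.2 The two explicit estimates

The two arguments are guided by the idea that the first-order cost of quadratic transport is a projection onto gradients; see Otto and Villani (2000). We use no result from that theory.

If the supports of $x$ and $y$ are more than $m$ apart, the Cauchy–Schwarz inequality gives, for a fixed filter $c$,
$$|(c*x)\cdot y|\le|x|_2|y|_2\sum_{|j|>m}|c_j|=o(1)\,|x|_2|y|_2 . \tag{4.4}$$
We also use $|r|_1\to0$, and Parseval's identity in the form $|x*y^\vee|_2=|x*y|_2$.

**Proof of Proposition 2.4(i).** It suffices to consider $Y$ with $D:=\sup_t\|V(t)\|_2\le2\tau$, where $V:=Y-X$. Fix a shift-invariant mean on the bounded sequences indexed by $\mathbb Z$. For processes $U,U'$ bounded in $L^2$, let $\langle U,U'\rangle$ be the mean of $t\mapsto\mathbb E[U(t)U'(t)]$. Then $\langle c*U,U'\rangle=\langle U,c^\vee*U'\rangle$ for every filter $c$.

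Define
$$G:=\varphi(\varepsilon)-\mathbb E\varphi(\varepsilon),\quad W:=b*V,\quad\Delta:=\varphi(\varepsilon+W)-\varphi(\varepsilon),\quad S:=r^\vee*X .$$
Since $\varepsilon+W=b*Y$ and $b$ is causal, $(r*(G+\Delta))(t)$ is a function of $\{Y(s):s<t-m\}$. It is thus independent of $Y(t)$, and
$$0=\langle Y,r*(G+\Delta)\rangle=\tau^2\,\mathbb E[\varepsilon\varphi(\varepsilon)]+\langle V,r*G\rangle+\langle S,\Delta\rangle+O(|r|_1D^2). \tag{4.5}$$

We next linearise $\Delta$. We have $|\Delta-\varphi'(\varepsilon)W|\le C\min(|W|,W^2)$. The variables $S(t)/\tau$ are linear forms in the innovations whose coefficients are bounded in $\ell^2$. Their squares are uniformly integrable: split $\varepsilon$ into a bounded centred part, which gives bounded fourth moments, and a centred part of small variance. For every $K$,
$$\mathbb E\big|S(t)\big(\Delta-\varphi'(\varepsilon)W\big)(t)\big|\le CK\tau D^2+CD\,\big\|S(t)1\{|S(t)|>K\tau\}\big\|_2 .$$
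Letting $m\to\infty$ and then $K\to\infty$ shows that the left side is $o(\tau^2)$, uniformly in $t$ and $Y$. Hence (4.5) yields
$$\tau^2\,|\mathbb E[\varepsilon\varphi(\varepsilon)]|\le D\,\|\Gamma(0)\|_2+o(\tau^2),\qquad\Gamma:=r*G+b^\vee*\big(\varphi'(\varepsilon)S\big). \tag{4.6}$$

It remains to compute $\|\Gamma(0)\|_2$. Write $\varphi'(\varepsilon(t))=\mu_0+h(t)$, where $h(t)$ is bounded and centred. We have $S=(a*r^\vee)*\varepsilon$. Let $S^\circ(t)$ be the part of this sum that involves innovations after time $t$. By (4.4), $\|S(t)-S^\circ(t)\|_2=o(\tau)$. Up to $o(\tau)$ in $L^2$, therefore,
$$\Gamma=r*G+\mu_0\,(b^\vee*a*r^\vee)*\varepsilon+b^\vee*(hS^\circ).$$
The first two terms have variances $\tau^2\operatorname{var}\varphi(\varepsilon)$ and $\mu_0^2\tau^2$. Their covariance is $o(\tau^2)$ by (4.4). The sequence $hS^\circ$ is white noise, and it is orthogonal to every square-integrable function of a single innovation. So the third term is orthogonal to the others and has variance $\kappa_m\tau^2\operatorname{var}\varphi'(\varepsilon)+o(\tau^2)$. Substituting in (4.6) proves (2.1). ∎

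**Proof of Proposition 2.4(ii).** Extend the probability space so that $\varepsilon(t)=g(N(t),\omega(t))$ for i.i.d. pairs $(N(t),\omega(t))$. For $\theta\in[0,1/2]$, put
$$d:=b*r,\qquad f:=\theta(d-d^\vee),\qquad u:=\iota+f+\tfrac1{2!}f*f+\cdots .$$
The filter $d$ is supported on $j>m$. Moreover $f_0=0$, $|f|_1\to0$ and $|f|_2=O(\tau)$. All estimates below are uniform in $\theta$.

Since $f$ is real and antisymmetric, the Fourier transform of $u$ has modulus one. Hence $N^*:=u*N$ is an i.i.d. standard normal sequence, independent of $\omega$. It follows that
$$\varepsilon^*(t):=g(N^*(t),\omega(t))$$
is i.i.d., and that $Y:=(a-r)*\varepsilon^*$ is exactly $m$-dependent.

We have $|u-\iota-f|_2\le C|f|_1|f|_2=o(\tau)$. We claim that, in $L^2$,
$$\varepsilon^*(t)-\varepsilon(t)=g'(t)\,(f*N)(t)+o(\tau). \tag{4.7}$$
Expand $g=\sum_lc_l(\omega)H_l(N)$ in orthonormal Hermite polynomials. For a finite sum, (4.7) follows from Taylor's formula and the equivalence of Gaussian moments. In general,
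$$\|\varepsilon^*(t)-\varepsilon(t)\|_2^2=2\sum_l(1-u_0^l)\,\mathbb Ec_l^2\le2(1-u_0)\sum_ll\,\mathbb Ec_l^2=|u-\iota|_2^2\,\|g'\|_2^2 .$$
Also $\|g'(t)(f*N)(t)\|_2=\|g'\|_2|f|_2$, because $f_0=0$. The remainder in (4.7) is thus linear in $g$ and has norm at most $C\tau\|g'\|_2$. Applying this bound to the tail of the Hermite series proves the claim.

Write $g'(t)=\mu+h(t)$, and put $H^+:=h\,(d*N)$ and $H^-:=h\,(d^\vee*N)$. Note that $a*d=r$. By (4.7), up to $o(\tau)$ in $L^2$,
$$X-Y=\big[r*\varepsilon-\theta\mu\,(r-a*d^\vee)*N\big]-\theta\,a*(H^+-H^-).$$
The two terms on the right are orthogonal. Indeed, the first is a sum of functions of single pairs $(N(t),\omega(t))$, while each summand of the second is a product of centred functions of two different pairs.

Gaussian integration by parts gives $\mathbb E[\varepsilon N]=\mu$. Furthermore $|a*d^\vee|_2=\tau$, and $r\cdot(a*d^\vee)=o(\tau^2)$ by (4.4). So the first term has variance $\tau^2(1-2\theta\mu^2+2\theta^2\mu^2+o(1))$.

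Each of $H^+$ and $H^-$ is white noise with variance $|d|_2^2\operatorname{var}g'$. Matching indices gives
$$\mathbb E[H^+(t)H^-(s)]=d_{t-s}^2\,(\mathbb E[h(0)N(0)])^2 .$$
The covariance of $(a*H^+)(t)$ and $(a*H^-)(t)$ is therefore a fixed multiple of $\sum_{j>m}\gamma(j)d_j^2=o(\tau^2)$. Altogether,
$$\frac{\|X(t)-Y(t)\|_2^2}{\tau^2}=1-2\theta\mu^2+2\theta^2(\mu^2+\kappa_m'\operatorname{var}g')+o(1).$$
The choice $\theta=\mu^2/(2\mu^2+2\kappa_m'\operatorname{var}g')$ proves (2.2). ∎

### 4.3 The extreme cases

**Proof of Theorem 2.3.** (i) Taking $\varphi(x)=x$ in (2.1) gives the lower bound $1/2-o(1)$. For Gaussian $\varepsilon$, taking $g=N$ in (2.2) gives the matching upper bound.

Let $\varepsilon$ be non-Gaussian. Then Stein's identity $\mathbb E[\varepsilon\zeta(\varepsilon)]=\mathbb E\zeta'(\varepsilon)$ fails for some $\zeta(x)=\sin ux$ or $\cos ux$. Otherwise the characteristic function $\chi$ would solve $\chi'(u)=-u\chi(u)$. For $\varphi(x)=x+\eta\zeta(x)$, the fraction in (2.1) equals
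$$\tfrac12+\tfrac\eta2\big(\mathbb E[\varepsilon\zeta(\varepsilon)]-\mathbb E\zeta'(\varepsilon)\big)+O(\eta^2),$$
uniformly in $m$. A small $\eta$ of the right sign gives the strict inequality.

(ii) Suppose that (H) holds, with $I$ bounded. Let $\pi_0>0$ be the mass of $\tilde p:=\min(p,1)1_I$, and let $q$ be the quantile function of $\tilde p/\pi_0$. Since $\tilde p>0$ almost everywhere on $I$, the function $q$ is absolutely continuous, and
$$\int_0^1q'(u)^2\,du=\pi_0\int_I\frac{dx}{\tilde p(x)}<\infty .$$
Let $\omega$ select, with probability $\pi_0$, the rule $g=q(\Phi(N))$, where $\Phi$ is the standard normal distribution function. Otherwise let $\omega$ supply a value of $g$ from the remaining part of the law of $\varepsilon$. Then $g'$ is square integrable and $\mu>0$. As $\kappa_m'$ is bounded, (2.2) gives $\limsup\delta_m/\tau_m<1$.

Now suppose that (H) fails, and let $P$ be the law of $\varepsilon$. We claim that for every non-empty bounded open interval $I$,
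$$\inf\Big\{\int\zeta^2\,dP:\ \zeta\in C_c^\infty(I),\ \zeta\ge0,\ \int\zeta\,dx=1\Big\}=0. \tag{4.8}$$
If not, uniform approximation of $|\zeta|$ gives $|\int\zeta\,dx|\le C\|\zeta\|_{L^2(P)}$ for all $\zeta\in C_c(I)$. By the Riesz representation theorem, $dx=v\,dP$ on $I$ for some $v\in L^2(P)$. Then $vp=1$ almost everywhere on $I$. So $\int_Idx/p=\int_Iv^2p\,dx<\infty$, a contradiction.

Apply (4.8) to $I=(x_0,x_0+\eta)$, take primitives, and let $\eta\downarrow0$. This approximates $1\{x>x_0\}$ in $L^2(P)$ by smooth functions whose derivatives have compact support and tend to zero in $L^2(P)$. Such indicators and the constants span a dense subspace of $L^2(P)$. Hence there are admissible $\varphi$ for which $\|\varphi(\varepsilon)-\varepsilon\|_2$ and $\|\varphi'(\varepsilon)\|_2$ are both arbitrarily small. For these, the fraction in (2.1) is arbitrarily close to one, uniformly in $m$. Since $\delta_m\le\tau_m$, the proof is complete. ∎

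## 5 Discussion

For the causal processes of Theorem 2.2, truncation has the best order among all $m$-dependent approximations. In the invertible case its constant can be improved exactly under (H), and by at most $\sqrt2$. A better order in the setting of Theorem 2.5 therefore requires a different inequality from (2.4). Sections 3.2 and 3.3 show that outside this class the choice of approximation can matter much more.

For non-Gaussian laws satisfying (H), Proposition 2.4 brackets $\delta_m/\tau_m$, but we have not identified its limit or shown that one exists. We have not treated multivariate or non-summable filters.

## A Proof of Theorem 2.5

**A joint limit.** For filters $c,d$ and a finite set $A$,
$$\Big\|\sum_{t\in A}\big\{(c*\varepsilon)(t+k)\,(d*\varepsilon)(t)-\mathbb E[(c*\varepsilon)(t+k)\,(d*\varepsilon)(t)]\big\}\Big\|_4\le C|c|_1|d|_1|A|^{1/2}. \tag{A.1}$$
To see this, expand both filters. For fixed $i,j$, the centred products $\varepsilon(t+k-i)\varepsilon(t-j)$ are martingale differences in $t$ with uniformly bounded fourth moments, so Burkholder's inequality applies.

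Let $t\in A\subset B$, where $A$ and $B$ are intervals with $|A|\to\infty$ and $|B|\sim2|A|$. Then
$$\Big(Z(t),\ \frac{Z(A)}{\sqrt{\Sigma|A|}},\ \frac{Z(B)}{\sqrt{\Sigma|A|}}\Big)\xrightarrow{d}\big(Z(0),\,N_1,\,N_1+N_2\big), \tag{A.2}$$
where $N_1,N_2$ are standard normal and $Z(0),N_1,N_2$ are independent. For a finite filter, delete a bounded number of terms near $t$ and near the ends of $A$. The remaining pieces are independent, and the central limit theorem for finitely dependent sequences gives (A.2). The general case follows by approximating $a$ in $\ell^1$ and using (A.1).

**The last term of (2.4).** Call this term $T_n$. Consider pairs $(m,Y)$, depending on $n$, such that
$$m\to\infty,\qquad\sqrt n\,D\to0,\qquad\tilde\Sigma\to\Sigma. \tag{A.3}$$
For non-empty $A\subset\{1,\dots,n-k\}$ we have
$$\|\tilde Z(A)-Z(A)\|_1\le C|A|D=o(|A|^{1/2}).$$
So (A.2) also holds for $\tilde Z$, along any choice of $t=t_n$. Its first two coordinates, which do not involve $B$, and Fatou's lemma give $\tilde Q_t\ge c|A_t|$ for all $t$ and large $n$. Here we used only the second term of $\tilde Q_t$, and $\mathbb E|Z(0)|>0$ because $\Sigma>0$. Hence
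$$T_n\ge c\min(m,n)/\sqrt n. \tag{A.4}$$

If also $m=o(n)$, then all but $o(n)$ indices $t$ have $|A_t|=2(m+k)+1$ and $|B_t|=4(m+k)+1$. Along any choice of such indices, pass to a subsequence on which
$$(2\Sigma m)^{-1/2}\,\mathbb E[\tilde Z(t)\tilde Z(A_t)]\to x\in[-\infty,\infty].$$
Fatou's lemma gives
$$\liminf\frac{\tilde Q_t}{2\Sigma m}\ge\mathbb E\big|(Z(0)N_1-x)(N_1+N_2)\big|+\tfrac12\mathbb E|Z(0)| .$$
The right side is convex and even in $x$, so it is smallest at $x=0$. Since $\mathbb E|N_1(N_1+N_2)|=\frac12+\frac2\pi$, we conclude that
$$T_n\ge(K_0+o(1))\,m/\sqrt n. \tag{A.5}$$
If $Y$ is the truncation, (A.1) bounds each normalised factor in $L^4$. Products of two or three factors are then uniformly integrable. In that case $x=0$ and (A.5) is an equality.

**Upper bounds.** Let $Y$ be the truncation, so that $D=\tau_m$. Its autocovariance function is within $2|a|_1\tau_m$ of $\gamma$ in $\ell^2$. By (2.3), its asymptotic variance is within $C\tau_m$ of $\Sigma$. The covariances of $\tilde Z$ vanish beyond lag $m+k$, and expanding the filters shows that their absolute sum is at most $C|a|_1^4$. Therefore
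$$|\tilde\Sigma-\Sigma|\le C\tau_m+C(m+k)/n .$$
Whenever $m=o(n)$ and $\sqrt n\,\tau_m\to0$, it follows that
$$\mathcal B_n^*\le(K_0+o(1))\,m/\sqrt n+C\sqrt n\,\tau_m .$$
In (i), take the least $m$ with $\tau_m\le1/n$, which satisfies $m\sim\log n/\log(1/\rho)$. In (ii) with $\beta>1$, take $m=\lceil n^{1/(\beta+1)}\rceil$.

**Lower bounds.** Suppose that $\mathcal B_n(m,Y)\to0$ along a subsequence. Then $\sqrt nD\to0$ and $\tilde\Sigma\to\Sigma$. Since every $\tau_m$ is positive, Theorem 2.2 forces $m\to\infty$. Thus (A.3) holds, and (A.4) gives $m=o(\sqrt n)$. In both (i) and (ii), this implies $\tau_{\lfloor n/2\rfloor}\le\tau_m/2$ for large $n$. Theorem 2.2 and (A.5) now yield
$$\mathcal B_n(m,Y)\ge(K_0+o(1))\,m/\sqrt n+c\sqrt n\,\tau_m . \tag{A.6}$$

In (i), a nearly optimal pair has $\mathcal B_n(m,Y)=O(n^{-1/2}\log n)$. By (A.6), $\tau_m=O(n^{-1}\log n)$, so $m\ge(1+o(1))\log n/\log(1/\rho)$. The first term of (A.6) then gives the claim.

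In (ii), the right side of (A.6) is at least $c'n^{-1/2+1/(\beta+1)}$. This is the claim for $\beta>1$. For $\beta\le1$ it contradicts $\mathcal B_n(m,Y)\to0$. ∎

## B Proof of Theorem 3.1

Comparing coefficients shows that
$$U(t):=\sum_{j\ge0}\alpha^j\varepsilon(t+j)=\frac{X(t)-\alpha X(t-1)}{1-\alpha^2},\qquad X(t)=(1-\alpha^2)\sum_{j\ge0}\alpha^jU(t-j). \tag{B.1}$$

**(i)** Truncation gives the upper bound. For the lower bound, let $s:=\lfloor m/2\rfloor$. Consider two sign sequences that differ at time $s$. Looking at their first difference at a non-negative time shows that their values of $U(0)$ are at least $2\alpha^s(1-2\alpha)/(1-\alpha)$ apart. Hence $\varepsilon(s)=F_1(X(-1),X(0))$ for some $F_1:\mathbb R^2\to[-1,1]$ with Lipschitz constant $C\alpha^{-m/2}$. Reversing time gives $\varepsilon(s)=F_2(X(m+1),X(m+2))$ with $F_2$ of the same kind.

These two variables have covariance one. If $X$ is replaced by an $m$-dependent $Y$, their covariance becomes zero. Thus $1\le C\alpha^{-m/2}\sup_t\|X(t)-Y(t)\|_2$.

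**(ii)** Since $Y(0)$ and $Y(m+1)$ are uncorrelated,
$$\alpha^{m+1}\le\operatorname{cov}(X(0),X(m+1))\le2\|X(0)\|_2\,\delta_m+\delta_m^2 .$$
This gives the lower bound. For the upper bound we generate $U$ forwards in time, in blocks.

For $1\le s\le\infty$, let $p_s=e^{-V_s}$ be the density of $\sum_{0\le j<s}\alpha^j\varepsilon(j)$. With $L':=L/(1-\alpha^2)>1$, we have, in the sense of distributions,
$$1/L'\le V_s''\le L'. \tag{B.2}$$
For finite $s$, the lower bound follows from the convolution rule for strongly log-concave densities (Saumard and Wellner, 2014): lower bounds $1/v_1$ and $1/v_2$ on $-(\log p)''$ for two densities give the lower bound $1/(v_1+v_2)$ for their convolution. It extends to $s=\infty$ because $p_s\to p_\infty$ pointwise. The upper bound holds because $p_s(x)e^{Lx^2/2}$ is a mixture of the log-convex functions $x\mapsto p_1(x-y)e^{Lx^2/2}$, and so is log-convex.

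We need one fact about quantiles. Consider densities in $y$ proportional to $e^{-H(x,y)}$. Suppose that $\partial_yH$ increases in $y$ at rate at least $1/L'$ and is $K$-Lipschitz in $x$. Then
$$y\mapsto H(x',y+L'K|x-x'|)-H(x,y)$$
is non-decreasing. Likelihood ratio order implies stochastic order, so every quantile is $L'K$-Lipschitz in $x$.

The process $U$ is an autoregression in reversed time and hence a Markov chain. Fix $\ell$ so large that $\rho:=\alpha(L')^{2/\ell}<1$. Given $U(0)=x$, the variable $U(\ell)$ has density proportional to
$$p_\infty(y)\,p_\ell(x-\alpha^\ell y).$$
By (B.2), its quantiles are $\rho^\ell$-Lipschitz in $x$. For $0<j<\ell$, condition on the past up to $U(j-1)=x$ and on $U(\ell)=z$. Then $U(j)$ has density proportional to
$$p_1(x-\alpha y)\,p_{\ell-j}(y-\alpha^{\ell-j}z),$$
and its quantiles are uniformly Lipschitz in $(x,z)$.

In each block, apply the conditional probability integral transform (Rosenblatt, 1952), first to the last entry and then to the others in order. This gives i.i.d. uniform vectors $\xi_i\in(0,1)^\ell$ with
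$$\big(U(i\ell+1),\dots,U(i\ell+\ell)\big)=\Psi\big(U(i\ell),\xi_i\big).$$
The map $\Psi$ is Lipschitz in its first argument, uniformly in the second, and its last coordinate has Lipschitz constant $\rho^\ell$.

Let $m\ge\ell$ and $h:=\lfloor m/\ell\rfloor-1$. For $i\ell<t\le(i+1)\ell$, restart this recursion from the value zero at time $t_0:=(i-h)\ell$. Call the resulting sequence $\hat U$, with $\hat U(s)=0$ for $s\le t_0$, and define $Y(t)$ by substituting $\hat U$ in the second formula of (B.1). Then $Y(t)$ is a function of $\xi_{i-h},\dots,\xi_i$, so $Y$ is $m$-dependent.

For all $s\le t$ we have $\|U(s)-\hat U(s)\|_2\le C_\ell\,\rho^{s-t_0}$. Since $\alpha<\rho$ and $t-t_0\ge m-2\ell$,
$$\|X(t)-Y(t)\|_2\le C_\ell\sum_{j\ge0}\alpha^j\rho^{t-j-t_0}\le C_\ell'\,\rho^m .$$
Thus $\limsup\delta_m^{1/m}\le\alpha(L')^{2/\ell}$. Letting $\ell\to\infty$ completes the proof. ∎
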